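\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\GAM}{\mathrm{GAM}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title[Total Variation Asymptotics for the BGGL Law]{Uniform Approximation and Exact Rates for the MLE of the Bivariate Gamma Generalized Laplace Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kozubowski, Sarantsev and Spiker found three weak limits for the maximum likelihood estimator of the bivariate gamma generalized Laplace law, according as the shape $\alpha$ is below, at, or above one. We replace them by one explicit approximation whose total variation error is at most $C/\sqrt n$ on the whole parameter space, with an absolute constant $C$. It follows that the three limits hold in total variation. We find their exact rates, which change at $\alpha=1/2$, $1$ and $3/2$, and the leading constant whenever the rate is slower than $n^{-1/2}$. We also obtain limit laws when the shape tends to one or to zero with the sample size.
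\end{abstract}

\maketitle

\section{Introduction}

Let $\GAM(\alpha,\beta)$ be the gamma distribution, with density
\[
\frac{\beta^\alpha}{\Gamma(\alpha)}x^{\alpha-1}e^{-\beta x},\quad x>0 .
\]
If $X\sim\GAM(\alpha,\beta)$ and $Z\sim\mathcal N(0,1)$ are independent, then
\begin{equation}\label{model}
Y=\delta+\mu X+\sigma\sqrt X Z
\end{equation}
has the variance-gamma, or generalized Laplace, distribution, a standard model for asset returns (see \cite{Book,VG}). The law of the pair $(X,Y)$ is the {\it Bivariate Gamma Generalized Laplace} (BGGL) distribution, studied by Spiker \cite{Spiker} and by Kozubowski, Sarantsev and Spiker \cite{KSS}.

The main results of \cite{KSS}, Theorems 4.1--4.3 there, give the weak limit of the maximum likelihood estimator (MLE) of the five parameters. For $\alpha>1$ the model is regular. For $\alpha=1$ the estimator of $\delta$ has rate $\sqrt{n\ln n}$. For $\alpha<1$ it has rate $n^{1/(2\alpha)}$ and a non-Gaussian limit. Sarantsev \cite{Sar} obtained analogous weak limits for regularly varying mixing laws when only the location is unknown. These results come with no error bounds. Moreover, the limits in \cite{KSS} cannot hold uniformly in $\alpha$, because they degenerate as $\alpha\to1$. The present paper deals with both issues. Its contributions are as follows.

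\begin{itemize}
\item Theorem \ref{thm:uniform} gives an explicit law within total variation distance $C/\sqrt n$ of the law of the five-dimensional MLE. The constant is absolute, so the bound covers the critical region $\alpha\approx1$ as well as $\alpha\to0$ and $\alpha\to\infty$.

\item Theorem \ref{thm:rates} determines the total variation error in the three theorems of \cite{KSS}. It has order $n^{-1/2}$ exactly when $\alpha\ge3/2$. For every $\alpha<3/2$ we find its asymptotics, including the constant.

\item Corollary \ref{cor:moving} gives limit laws for a shape that varies with $n$. Corollary \ref{cor:plug} shows that, for $\alpha\le1/2$, normalizing with the estimated shape is more accurate than normalizing with the true one.
\end{itemize}

Section \ref{sec:family} defines the family of laws used in the approximation. Section \ref{sec:est} recalls the estimators and represents their exact distribution. Section \ref{sec:asymp} states the results and compares them with the literature. The longer proofs are in the Appendix.

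\section{An Interpolating Family: Basic Properties}\label{sec:family}

We write $\|\nu\|$ for the total variation norm of a signed measure. For two probability laws, or random vectors with these laws, $d(\nu,\nu')=\frac12\|\nu-\nu'\|$. Throughout, $U$ is uniform on $(0,2\pi)$ and $Z_0,Z_1,\dots$ are standard normal, with density $\varphi$. They are independent of each other and of the sample. The digamma function is $\psi$, and $\gamma=-\psi(1)$.

For $0<a<3/2$, $a\ne1$, let
\begin{equation}\label{Lambda}
c_a=\frac{\Gamma(2-a)}{\Gamma(a)},\qquad \Lambda_a(s)=\frac{c_as^a-s}{a(1-a)},\qquad s_a=(ac_a)^{1/(1-a)} .
\end{equation}
At $a=1$ take the limits, $\Lambda_1(s)=-s(\ln s+2\gamma)$ and $s_1=e^{-1-2\gamma}$. For $a\ge3/2$ let $\Lambda_a(s)=s/(a(a-1))$ and $s_a=\infty$.

If $a<3/2$, then $\Lambda_a''(s)=-c_as^{a-2}$, $\Lambda_a'(s_a)=0$ and $\Lambda_a(s_a)=s_a/a^2$. Hence, for every $a>0$, the function $\Lambda_a$ is increasing and concave on $[0,s_a)$, and
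\begin{equation}\label{chord}
\Lambda_a(s)\ge s/a^2,\quad 0\le s<s_a .
\end{equation}

\begin{defn}
$M_{n,a}$ is the law of a positive random variable $\tau\le s_a$ such that
\[
\PP(\tau>s)=\exp(-n\Lambda_a(s)),\quad 0\le s<s_a .
\]
\end{defn}

By \eqref{chord}, the mean of $M_{n,a}$ is at most $a^2/n$. We use this law through the variable $\sqrt{2\tau}\cos U$. Recall the Box--Muller representation: if $\tau$ is exponential with rate $j$ and independent of $U$, then $\sqrt{2\tau}\cos U\sim\mathcal N(0,1/j)$.

\section{Parameter Estimation}\label{sec:est}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a BGGL sample with $n\ge3$. Put $\upsilon=\sigma^2$ and $\bt=(\alpha,\beta,\delta,\mu,\upsilon)$, and let $\hat\bt_n$ be the MLE. Define
\[
T=\sum_{i=1}^nX_i,\qquad V=\ln\frac Tn-\frac1n\sum_{i=1}^n\ln X_i,\qquad J=\sum_{i=1}^n\frac1{X_i}-\frac{n^2}T,\qquad w(a)=\ln a-\psi(a).
\]
By \cite[Section 3]{KSS}, $\hat\alpha_n=w^{-1}(V)$ and $\hat\beta_n=n\hat\alpha_n/T$. Further, $\hat\delta_n,\hat\mu_n$ are the least squares coefficients of $X_i^{-1/2}Y_i$ on $X_i^{-1/2},X_i^{1/2}$, and $n\hat\upsilon_n$ is the residual sum of squares.

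\begin{proposition}\label{prop:exact}
Given $X_1,\dots,X_n$, let $\hat\tau$ be exponential with rate $J/\beta$. Let $U,Z_1,\chi^2_{n-2}$ be independent of each other and of $(X_1,\dots,X_n,\hat\tau)$. Then, in distribution and jointly with the $X_i$,
\[
\hat\delta_n=\delta+\sigma\sqrt{2\hat\tau/\beta}\cos U,\qquad
\hat\mu_n=\mu+\frac{\sigma Z_1}{\sqrt T}-\frac nT(\hat\delta_n-\delta),\qquad
\hat\upsilon_n=\frac{\sigma^2}n\chi^2_{n-2}.
\]
\end{proposition}

\begin{proof}
Condition on the $X_i$. By normal regression theory, $n\hat\upsilon_n/\sigma^2\sim\chi^2_{n-2}$ is independent of $(\hat\delta_n,\hat\mu_n)$. This pair is Gaussian with mean $(\delta,\mu)$ and covariance
\[
\sigma^2\begin{bmatrix}\sum X_i^{-1}&n\\ n&T\end{bmatrix}^{-1}.
\]
Thus $\hat\delta_n$ and $n\hat\delta_n+T\hat\mu_n$ are independent, with variances $\sigma^2/J$ and $\sigma^2T$. Now apply the Box--Muller representation.
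\end{proof}

The difficulty therefore lies in the joint law of $(\hat\alpha_n,T,\hat\tau)$. We approximate it as follows.

\begin{defn}
Let $b=b_\alpha=(\alpha^2\psi'(\alpha)-\alpha)^{1/2}$. Take $T\sim\GAM(n\alpha,\beta)$, $U$, $Z_0,Z_1,Z_2$ independent, and put
\[
\alpha^*=\alpha\exp\Bigl(\frac{Z_0}{b\sqrt n}\Bigr).
\]
Given these variables, draw $\tau^*$ from $M_{n,\alpha^*}$. Define $\bt_n^*=(\alpha^*,\beta^*,\delta^*,\mu^*,\upsilon^*)$ by
\begin{align*}
\beta^*&=n\alpha^*/T, & \delta^*&=\delta+\sigma\sqrt{2\tau^*/\beta}\cos U,\\
\mu^*&=\mu+\frac{\sigma Z_1}{\sqrt T}-\frac nT(\delta^*-\delta), & \upsilon^*&=\sigma^2\bigl(1+\sqrt{2/n}\,Z_2\bigr).
\end{align*}
Define $\bt_n^\circ=(\alpha^*,\beta^*,\delta^\circ,\mu^\circ,\upsilon^*)$ in the same way, using an independent $\tau^\circ\sim M_{n,\alpha}$ in place of $\tau^*$.
\end{defn}

\section{Asymptotic Distributions of the Estimators}\label{sec:asymp}

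We begin with the bound that holds for all parameters at once.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $C$ such that, for all $n\ge3$, all $\alpha,\beta,\sigma>0$ and all $\delta,\mu\in\mathbb R$,
\begin{equation}\label{main}
d(\hat\bt_n,\bt_n^*)\le\frac C{\sqrt n}.
\end{equation}
In addition, $d(\hat\delta_n,\delta^\circ)\le C/\sqrt n$ and $d(\hat\bt_n,\bt_n^\circ)\le C\ln n/\sqrt n$. If $\alpha\ge3/2$, the factor $\ln n$ can be omitted.
\end{theorem}

Next we recall the limits of \cite{KSS}. Let $\mathbf D_n=\mathrm{diag}(\sqrt n,\sqrt n,r_n,\sqrt n,\sqrt n)$, where $r_n$ equals $n^{1/(2\alpha)}$, $\sqrt{n\ln n}$ or $\sqrt n$ for $\alpha<1$, $\alpha=1$ or $\alpha>1$, respectively. The limit $\mathbf W$ of $\mathbf D_n(\hat\bt_n-\bt)$ has three independent blocks. Two of them are
\[
(W_\alpha,W_\beta)\sim\mathcal N_2\Bigl(\mathbf 0,\frac1{\alpha\psi'(\alpha)-1}\begin{bmatrix}\alpha&\beta\\ \beta&\beta^2\psi'(\alpha)\end{bmatrix}\Bigr),\qquad W_\upsilon\sim\mathcal N(0,2\sigma^4).
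\]
For $\alpha>1$ the remaining block is
\[
(W_\delta,W_\mu)\sim\mathcal N_2\Bigl(\mathbf 0,\frac{\sigma^2}\beta\begin{bmatrix}\alpha(\alpha-1)&-\beta(\alpha-1)\\ -\beta(\alpha-1)&\beta^2\end{bmatrix}\Bigr).
\]
For $\alpha\le1$, the variable $W_\mu\sim\mathcal N(0,\sigma^2\beta/\alpha)$ is independent of $W_\delta$. If $\alpha=1$, then $W_\delta\sim\mathcal N(0,\sigma^2/\beta)$. If $\alpha<1$, then $W_\delta=\sigma Z/\sqrt{\beta S_\alpha}$, where $S_\alpha$ is independent of $Z$ and
\[
\E e^{-sS_\alpha}=\exp(-\lambda_\alpha s^\alpha),\qquad \lambda_\alpha=\frac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)} .
\]
The distance
\[
d_n(\alpha)=d\bigl(\mathbf D_n(\hat\bt_n-\bt),\mathbf W\bigr)
\]
depends only on $n$ and $\alpha$. To describe it, put for $p,q>0$
\[
H_{p,q}(r)=r^pe^{-r^q},\qquad \mathfrak m(p,q)=\max_{r>0}\E H_{p,q}(r/\cos^2U)\in(0,\infty).
\]

\begin{theorem}\label{thm:rates}
For fixed $\alpha<3/2$, as $n\to\infty$,
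\[
d_n(\alpha)\sim
\begin{cases}
\sqrt{\dfrac2\pi}\,\dfrac{\mathfrak m(\alpha,\alpha)}{b_\alpha}\,\dfrac{\ln n}{\sqrt n}, & 0<\alpha\le\frac12;\\[3ex]
\dfrac{2\,\Gamma(1+\frac1{2\alpha})}{\pi^{3/2}\sqrt\alpha\,\lambda_\alpha^{1/(2\alpha)}}\;n^{-(1-\alpha)/(2\alpha)}, & \frac12<\alpha<1;\\[3ex]
\dfrac1{\pi\sqrt{\ln n}}, & \alpha=1;\\[3ex]
c_\alpha[\alpha(\alpha-1)]^{\alpha-1}\,\mathfrak m(\alpha,1)\;n^{1-\alpha}, & 1<\alpha<\frac32 .
\end{cases}
\]
There are absolute constants $c,C>0$ such that $c/\sqrt n\le d_n(\alpha)\le C/\sqrt n$ for all $\alpha\ge3/2$ and $n\ge3$.
\end{theorem}

In particular $d_n(\alpha)\to0$ for every $\alpha$, which contains \cite[Theorems 4.1--4.3]{KSS}. We do not compute a leading constant for $\alpha\ge3/2$.

\begin{Remark}
The slow rates have three different causes. For $\alpha\le1/2$ the main error is the dependence between $\hat\alpha_n$ and $\hat\delta_n$. For $1/2<\alpha\le1$ it is the dependence between $\hat\mu_n$ and $\hat\delta_n$. For $1<\alpha<3/2$ it is the non-normality of $\hat\delta_n$. At $\alpha=1$, the asymmetric Laplace case, the leading term still exceeds $0.08$ when $n=10^6$.
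\end{Remark}

Because Theorem \ref{thm:uniform} is uniform, the parameters may depend on $n$.

\begin{corollary}\label{cor:moving}
Let $\bt$ depend on $n$ in any way, with shape $\alpha_n$.

{\rm(i)} If $\alpha_n\to1$, then
\[
\frac{\sqrt{\beta\varrho_n}}\sigma(\hat\delta_n-\delta)\stackrel d\to\mathcal N(0,1),\qquad \varrho_n=\frac{n^{1/\alpha_n}-n}{1-\alpha_n},
\]
where $\varrho_n=n\ln n$ if $\alpha_n=1$.

{\rm(ii)} If $\alpha_n\to0$, then $n\bigl|\sqrt\beta(\hat\delta_n-\delta)/\sigma\bigr|^{2\alpha_n}$ converges in law to a standard exponential variable.
\end{corollary}

Neither part restricts the speed of $\alpha_n$. Part (ii) is the regime of high-frequency sampling of the L\'evy process in \cite[Section 2.3]{KSS}, where the shape is proportional to the time step.

\begin{corollary}\label{cor:plug}
Fix $\alpha\le1/2$. If $n^{1/(2\alpha)}$ is replaced by $n^{1/(2\hat\alpha_n)}$ in $\mathbf D_n$, the distance to $\mathbf W$ becomes $O(n^{-1/2})$.
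\end{corollary}

Error bounds of order $n^{-1/2}$ for the normal approximation of the MLE in regular models are known in the Kolmogorov and Wasserstein metrics \cite{Pinelis,AG}. They assume finite Fisher information, which fails here for $\alpha\le1$. Total variation rates for sums drawn from a fixed law are given in \cite{BC} for Gaussian limits and in \cite{LXY} for stable limits. In our problem the two kinds of sums occur together, and the stable index varies.

Several earlier ideas enter the proof. The law of $V$ was studied in \cite{BE,Glaser}. The asymptotic independence of $\hat\alpha_n$ and $\hat\delta_n$ resembles that of a sum and a maximum \cite{CT}. The choice of $M_{n,\alpha^*}$ follows the principle, quantified for initial segments of a sample in \cite{DF}, that conditioning on a sufficient statistic acts like sampling from the fitted law. Our expansion of convolution powers is of Bergstr\"om type \cite{Berg}.

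\section{Appendix}

The vectors $\hat\bt_n$, $\bt_n^*$, $\bt_n^\circ$ and $\bt+\mathbf D_n^{-1}\mathbf W$ arise from their versions with $\beta=\sigma=1$ and $\delta=\mu=0$ by one and the same coordinatewise affine map. We assume these values from now on.

Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ are absolute. For measures, $O(\cdot)$ refers to the norm. Since $d\le1$, in upper bounds we may assume that $n$ exceeds an absolute constant. We use freely that Markov kernels do not increase the norm, that
\begin{equation}\label{normal}
d(\mathcal N(m,r^2),\mathcal N(0,1))\le|m|+|r^2-1|,
\end{equation}
and that exponential laws with rates $j\le j'$ are at distance at most $1-j/j'$.

\subsection{Technical lemmas}

\begin{lemma}\label{lem:tools}
{\rm(a)} Let $m\ge14$ be real, let $m/2-1\le K(r)\le m$, and let
\[
\E e^{\mathrm itA}=\exp\int_0^\infty(e^{\mathrm itr}-1)\frac{e^{-r}K(r)}r\dd r .
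\]
If $|\E A-M|\le1$, $|\Var A-\Sigma^2|\le1$ and $m/2\le\Sigma^2\le m$, then $d(A,\mathcal N(M,\Sigma^2))\le C/\sqrt m$. In particular, $d(\GAM(m,1),\mathcal N(m,m))\le C/\sqrt m$.

{\rm(b)} If $\Psi$ is measurable, $\Psi(0)=0$, and $|\Psi'(z)-1|\le C|z|/\sqrt m$ for $|z|\le m^{1/6}$, then $d(\Psi(Z),Z)=O(m^{-1/2})$.

{\rm(c)} If two laws on $(0,\infty)$ have hazard rates $k_1,k_2$ on $(0,s_0)$, their distance is at most
\[
\int_0^{s_0}|k_1-k_2|\,e^{-K_2}\dd s+e^{-K_2(s_0)},\qquad K_2(s)=\int_0^sk_2 .
\]
\end{lemma}

\begin{proof}
(a) Let $e^{\chi(t)}$ be the characteristic function of $(A-M)/\Sigma$. Taylor's formula under the integral gives, for all real $t$,
\[
|\chi(t)+t^2/2|\le C(1+|t|)^3/\sqrt m,\qquad |\chi'(t)+t|\le C(1+t^2)/\sqrt m .
\]
The lower bound on $K$ gives $|e^{\chi(t)}|\le(1+t^2/m)^{-(m-2)/4}\le(1+t^2/14)^{-3}$. Since $|e^x-e^y|\le|x-y|\max(|e^x|,|e^y|)$, the function $e^{\chi(t)}-e^{-t^2/2}$ and its derivative have $L^2$ norms $O(m^{-1/2})$. Now use $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$, which follows from Cauchy--Schwarz and Plancherel. The gamma case is $K\equiv m$.

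(b) For large $m$, on $|z|\le m^{1/6}$ the map $\Psi$ is increasing and
\[
\varphi(\Psi(z))\Psi'(z)=\varphi(z)\bigl[1+O\bigl((1+|z|^3)/\sqrt m\bigr)\bigr].
\]
The two laws have common mass at least $\int_{|z|\le m^{1/6}}\min(\varphi,\varphi(\Psi)\Psi')\ge1-C/\sqrt m$.

(c) Put $\bar K(s)=\int_0^s\max(k_1,k_2)$. Both densities are at least $\min(k_1,k_2)e^{-\bar K}$. The integral of this function over $(0,s_0)$ is $1-e^{-\bar K(s_0)}-\int_0^{s_0}|k_1-k_2|e^{-\bar K}$, and $\bar K\ge K_2$.
\end{proof}

Let $P=\GAM(\alpha,1)$ and $X\sim P$. Define the nonnegative functions
\[
h(x)=x-\alpha-\alpha\ln\frac x\alpha,\qquad G(x)=\frac{(x-\alpha)^2}x,\qquad g(x)=\frac{G(x)}{\alpha^2}.
\]
For $t>-1$, the probability law $P^{(t)}\propto e^{-th}P$ is $\GAM(\alpha(1+t),1+t)$. By Binet's formula for $\psi$, the mean of $h$ under it is
\begin{equation}\label{eta}
\eta(t)=\alpha w(\alpha(1+t))=\int_0^\infty e^{-(1+t)r}L(r/\alpha)\dd r,\qquad L(r)=\frac1{1-e^{-r}}-\frac1r\in\Bigl[\frac12,1\Bigr].
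\end{equation}
Hence $\E h(X)=\eta(0)$ and $\Var\,h(X)=-\eta'(0)=b^2$ lie in $[1/2,1]$. On $|t|\le1/2$ we have $c\le-\eta'\le C$ and $|\eta''|\le C$. Also $\E e^{h(X)/2}=\exp\int_{-1/2}^0\eta\le2$. So a probability law $R\le MP$ satisfies $R(h>r)\le\min(1,2Me^{-r/2})$, and therefore
\begin{equation}\label{hmom}
\int(1+h)^2\dd R\le C(1+\ln M)^2 .
\end{equation}

We also need three facts about $G=G(X)$:
\begin{equation}\label{G}
\PP(G\ge1)\ge c;\qquad \E G^2\le C\ \ (\alpha\ge3);\qquad \PP(G>r)\le Cr^{-3/2}\ \ (\alpha\ge3/2).
\end{equation}
The first probability is positive and continuous in $\alpha$. It tends to $\PP(Z^2\ge1)$ as $\alpha\to\infty$. It tends to $1$ as $\alpha\to0$, because $\PP(X\le\alpha^3)\to1$. The second fact holds because $\E G^2=\E(X'-\alpha)^4/((\alpha-1)(\alpha-2))$ with $X'\sim\GAM(\alpha-2,1)$. It implies the third for $\alpha\ge3$. For $3/2\le\alpha\le3$, use $G\le X+9/X$ and $\PP(X\le x)\le x^{3/2}$.

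\subsection{The marginal law of $\hat\tau$}

Let $J_0=\sum_{i=1}^ng(X_i)$. Given the sample, let $\tau$ be exponential with rate $J_0$. Then
\[
\PP(\tau>s)=(1-F(s))^n,\qquad F(s)=1-\E e^{-sg(X)} .
\]

\begin{lemma}\label{lem:J}
$d\bigl((X_1,\dots,X_n,\hat\tau),(X_1,\dots,X_n,\tau)\bigr)\le C/n$.
\end{lemma}

\begin{proof}
Put $k=n\alpha$. Expanding $g$ gives $J_0-J=(T-k)^2/(\alpha^2T)\ge0$, so it suffices to show that $\E(1-J/J_0)\le C/n$. By \eqref{G} and Chebyshev's inequality, $\alpha^2J_0\ge\#\{i:G(X_i)\ge1\}\ge cn$ outside an event of probability at most $C/n$. If $k\ge2$, then $\E[(T-k)^2/T]=k/(k-1)\le2$, and we are done.

Let $k<2$. The ratio $r=n^2/(T\sum X_i^{-1})$ of the harmonic to the arithmetic mean is at most $e^{-V}$, and $n^2/(TJ)=r/(1-r)$. Since $J_0-J\le T/\alpha^2+n^2/T$,
\[
1-J/J_0\le\min\bigl(1,T/(\alpha^2J_0)\bigr)+2e^{-V}.
\]
The first term has mean $O(1/n)$, as $\E T<2$. For the second, recall that in a gamma sample $T$ is independent of $(X_i/T)_{i\le n}$, and hence of $V$. With $X'\sim\GAM(\alpha+1,1)$, Jensen's inequality gives
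\[
\E e^{-V}=\frac{(\E X^{1/n})^n}\alpha=\frac1\alpha\Bigl(\frac k{k+1}\Bigr)^n(\E X'^{1/n})^n\le(1+\alpha)\,n\,(2/3)^{n-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:marg}
$d(\tau,M_{n,\alpha})\le C/\sqrt n$ for all $\alpha>0$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_\alpha$. The hazard rates to be compared are $nF'/(1-F)$ and $n\Lambda'$.

{\it Case $\alpha\ge3/2$.} Here $\E g(X)=\Lambda'$. By the tail bound in \eqref{G},
\[
0\le\Lambda'-F'\le\alpha^{-2}\E[G\min(1,sG/\alpha^2)]\le C\alpha^{-2}(s/\alpha^2)^{1/2}\le C\Lambda'\sqrt\Lambda .
\]
While $\Lambda\le1/2$, the hazard rates thus differ by at most $Cn\Lambda'\sqrt\Lambda$. Lemma \ref{lem:tools}(c) gives the claim.

{\it Case $\alpha<3/2$.} The quantity $\Lambda(s_\alpha)=s_\alpha/\alpha^2$ is positive and continuous in $\alpha$. It tends to $1$ as $\alpha\to0$ and has a positive limit at $3/2$. So, for a sufficiently small absolute $c_0>0$, there is $s_0<s_\alpha$ with $\Lambda(s_0)=c_0$. Let $s\le s_0$. By \eqref{chord}, $s\le\alpha^2\Lambda(s)$.

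Put $F_0(s)=1-\E e^{-s/X}$ and $B(s)=\E\min(1,s/X)\le2F_0(s)$. Euler's integral gives, with $\alpha=1$ understood by continuity,
\[
\frac1{\Gamma(\alpha)}\int_0^\infty x^{\alpha-2}(e^{-x}+e^{-s/x}-1)\dd x=\frac{\Gamma(\alpha-1)+\Gamma(1-\alpha)s^{\alpha-1}}{\Gamma(\alpha)}=\Lambda'(s)+\frac1\alpha .
\]
Subtract this from $F_0'(s)$ and split the resulting integral at $x=1$:
\begin{equation}\label{F0}
0\le F_0'-\Lambda'-\frac1\alpha=\frac1{\Gamma(\alpha)}\int_0^\infty x^{\alpha-2}(1-e^{-x})(1-e^{-s/x})\dd x\le C(B+s).
\end{equation}
Integration yields $B/2\le\Lambda+s/\alpha+Cs(B+s)$. Hence $B\le C\Lambda$ if $c_0$ is small.

Next, $g(X)=1/X+\Xi$, where $\Xi=X/\alpha^2-2/\alpha$ has $\E\Xi=-1/\alpha$ and $\E\Xi^2\le C/\alpha^3$. For $r\ge0$, the derivative of $r\mapsto re^{-sr}$ differs from $1$ by at most $2\min(1,sr)$. Therefore
\[
\Bigl|F'-F_0'+\frac1\alpha\Bigr|\le2\E\bigl[|\Xi|\min(1,s/X)\bigr]+2s\E\Xi^2\le\frac{2s}{\alpha^2}+\frac{4B}\alpha+\frac{Cs}{\alpha^3}\le\frac{C\Lambda}\alpha .
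\]
With \eqref{F0}, this gives $|F'-\Lambda'|\le C\Lambda/\alpha$, and so $F\le\Lambda+Cs\Lambda/\alpha\le2\Lambda\le1/2$. The hazard rates thus differ by at most $Cn\Lambda(1/\alpha+\Lambda')$. By Lemma \ref{lem:tools}(c) and \eqref{chord}, the distance is at most
\[
\frac C\alpha\int_0^\infty e^{-ns/(2\alpha^2)}\dd s+\frac Cn+e^{-nc_0}\le\frac Cn.\qedhere
\]
\end{proof}

\subsection{Smoothness of the sufficient statistic}

For $m\ge1$, let $T_m,V_m$ be $T,V$ computed from $X_1,\dots,X_m$, and put
\[
\mathbf S_m=\Bigl(\sum_{i=1}^mh(X_i),\,T_m\Bigr),\qquad A_m=m\alpha V_m=\sum_{i=1}^mh(X_i)-mh(T_m/m).
\]
The pair $(A_m,T_m)$ is a bijective function of $\mathbf S_m$, and its components are independent. This independence gives $\E\prod X_i^{\alpha t}=\E e^{-tA_m}\,\E(T_m/m)^{m\alpha t}$. Hence, by \eqref{eta},
\begin{align*}
-\frac{\mathrm d}{\mathrm dt}\ln\E e^{-tA_m}&=m\alpha\bigl[w(\alpha(1+t))-w(m\alpha(1+t))\bigr]\\
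&=\int_0^\infty e^{-(1+t)r}\Bigl[mL\Bigl(\frac r\alpha\Bigr)-L\Bigl(\frac r{m\alpha}\Bigr)\Bigr]\dd r .
\end{align*}
Lemma \ref{lem:tools}(a) applies with $K$ equal to the last bracket. Together with \eqref{normal}, it shows that for all $m\ge1$ and $x\in\mathbb R$,
\begin{equation}\label{A}
d\bigl(A_m,\mathcal N(m\eta(0),mb^2)\bigr)\le\frac C{\sqrt m},\qquad d(A_m,A_m+x)\le\frac{C(1+|x|)}{\sqrt m}.
\end{equation}

Shifts of the second coordinate need more care, since $T_m$ is far from Gaussian when $m\alpha$ is small. Put
\[
e_m(x)=d(\mathbf S_m,\mathbf S_m+(0,x)),\qquad\omega_m(x)=\E e_m(x-X).
\]
Call a probability law {\it admissible} if its density with respect to $P$ is $\phi(G(x))$, with $\phi:[0,\infty)\to[0,\infty)$ nondecreasing and concave. The law $P$ itself is admissible.

\begin{lemma}\label{lem:shift}
$\int\omega_m\dd R\le C/\sqrt m$ for every admissible $R$ and every $m\ge1$.
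\end{lemma}

\begin{proof}
Let $p=\phi\circ G$ be the density of $R$. By \eqref{G}, $\phi(1)\le C$, so $p\le C(1+G)$ by concavity. In particular, $p(x)\le C(1+x)$ for $x\ge\alpha$. Also, $p$ is nonincreasing on $(0,\alpha]$.

Put $k=m\alpha$ and let $x\ge0$. Adding $(0,x)$ to $\mathbf S_m$ turns $(A_m,T_m)$ into
\[
\bigl(A_m-x+k\ln(1+x/T_m),\;T_m+x\bigr).
\]
Conditioning on $T_m$ and using \eqref{A}, we get
\begin{equation}\label{e}
e_m(x)\le d(T_m,T_m+x)+\frac C{\sqrt m}\Bigl(1+\E\bigl|x-k\ln(1+x/T_m)\bigr|\Bigr).
\end{equation}
By unimodality, $d(T_m,T_m+x)=\sup_t\PP(t<T_m\le t+x)$. The function $e_m$ is even and subadditive. So it suffices to find $x_0$, not depending on $R$, with $\int e_m(x-x_0)R(\mathrm dx)\le C/\sqrt m$.

{\it Case $k\ge3$.} Take $x_0=\alpha$. The density of $T_m$ is at most $C/\sqrt k$. The expectation in \eqref{e} is at most
\[
x\,\E|1-k/T_m|+kx^2\,\E T_m^{-2}\le C(x/\sqrt k+x^2/k).
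\]
Since $e_m\le1$, it follows that $e_m(x)\le C(1+|x|/\sqrt\alpha)/\sqrt m$ for all $x$. It remains to check that $\int|x-\alpha|\dd R\le C\sqrt\alpha$. For $\alpha\ge3$, this follows from $p\le C(1+G)$, Cauchy--Schwarz and \eqref{G}. For $\alpha<3$, the integral is at most $\alpha+C\E[X(1+X)]\le C\alpha$.

{\it Case $k<3$.} Take $x_0=0$. By \eqref{e}, $e_m$ is bounded on $[0,\infty)$ by the nondecreasing function
\[
\bar e(x)=\min\Bigl\{1,\;d(T_m,T_m+x)+\frac C{\sqrt m}\bigl(1+x+k\E\ln(1+x/T_m)\bigr)\Bigr\}.
\]
Take $X$ independent of $T_m$. Then
\[
k\E\ln(1+X/T_m)=k[\psi(k+\alpha)-\psi(k)]\le k\alpha\psi'(k)\le\alpha+1/m\le4 .
\]
If $k\ge1$, the density of $T_m$ is at most $1$, so $\int d(T_m,T_m+x)P(\mathrm dx)\le\alpha<3/m$. If $k<1$, the density decreases, and this integral equals $\PP(T_m\le X)$, which is at most $1/(m+1)$ by exchangeability. Hence $\E\bar e(X)\le C/\sqrt m$.

On $(0,\alpha]$ the functions $\bar e$ and $p$ are monotone in opposite directions, so Chebyshev's association inequality applies. The median of a gamma law is below its mean, so $P(0,\alpha]\ge1/2$. Thus
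\[
\int\bar e\dd R\le2\E\bar e(X)+C\E[(1+X)\bar e(X)]\le C\E\bar e(X)+C\alpha\le C/\sqrt m.\qedhere
\]
\end{proof}

In convolutions, we identify a measure on $(0,\infty)$ with its image under $x\mapsto(h(x),x)$. Thus $\mathbf S_m\sim P^{*m}$. Let $\varepsilon_x$ be the unit mass at $x$, and put
\[
u=h-\eta(0),\qquad\zeta=\frac{A_n-n\eta(0)}{b\sqrt n}.
\]
Let $N_0$ and $N_1$ be the measures on $\mathbb R\times(0,\infty)$ which, after the change of coordinates $\mathbf S_n\mapsto(\zeta,T)$, become $\varphi(z)\mathrm dz\otimes\GAM(n\alpha,1)$ and $z\varphi(z)\mathrm dz\otimes\GAM(n\alpha,1)$. By \eqref{A}, $P^{*n}=N_0+O(n^{-1/2})$.

\begin{lemma}\label{lem:one}
For $x>0$ and $m\ge1$,
\begin{align}
\|(\varepsilon_x-P)*P^{*m}\|&\le2\omega_m(x)+\frac{C(1+h(x))}{\sqrt m},\label{one}\\
\Bigl\|(\varepsilon_x-P)*P^{*(n-1)}-\frac{u(x)}{b\sqrt n}N_1\Bigr\|&\le2\omega_{n-1}(x)+\frac C{\sqrt n}+\frac{Ch(x)^2}n.\label{two}
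\end{align}
\end{lemma}

\begin{proof}
Given $X_{m+1}$, the vectors $\mathbf S_m+(h(x),x)$ and $\mathbf S_{m+1}+(h(x),0)$ differ by the shift $(h(X_{m+1}),X_{m+1}-x)$. By \eqref{A} and $\E h(X)\le1$, their distance is at most $\omega_m(x)+C/\sqrt m$. The second vector is obtained from $\mathbf S_{m+1}$ by adding $h(x)$ to $A_{m+1}$. So \eqref{A} gives \eqref{one}.

For $m=n-1$, this addition shifts $\zeta$ by $r=h(x)/(b\sqrt n)$. Now use \eqref{A}, the bound $\int|\varphi(z-r)-\varphi(z)-rz\varphi(z)|\dd z\le Cr^2$, and $|h-u|\le1$. This gives \eqref{two}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}

We first expand the conditional law of $\mathbf S_n$ given $\tau$. We then show that the first-order term amounts to a change of the shape parameter in the law of $\tau$.

\smallskip
{\it Step 1: conditioning on $\tau$.} For $s>0$ define the probability laws
\[
P_s=\frac{e^{-sg}}{1-F(s)}P,\qquad Q_s=\frac{ge^{-sg}}{F'(s)}P,\qquad R_s=\frac{1-e^{-sg}}{F(s)}P .
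\]
Given the sample, $\tau$ has density $\sum_ig(X_i)\prod_je^{-sg(X_j)}$. Hence $\tau$ has density $f=nF'(1-F)^{n-1}$, and the law of $\mathbf S_n$ given $\tau=s$ is $Q_s*P_s^{*(n-1)}$. Put
\[
\rho=\frac{F(s)}{1-F(s)},\qquad y=(n-1)\rho,\qquad\ell=1-\ln F(s),\qquad D=R_s-P .
\]
Then $P_s=P-\rho D$. When $s=\tau$, the variable $F(\tau)$ is Beta$(1,n)$. So $\PP(y>r)=(1+r/(n-1))^{-n}$ and $\PP(\ell>1+r)\le ne^{-r}$, which give
\begin{equation}\label{yl}
\E y^4\le C,\qquad\E\ell^4\le C\ln^4n .
\end{equation}

The law $R_s$ is admissible, and $R_s\le P/F(s)$. The mixture $\bar Q=\int Q_sf(s)\dd s$ has density
\[
n\,\E\frac{g(x)}{g(x)+\sum_{i<n}g(X_i)}
\]
with respect to $P$. So $\bar Q$ is admissible, and $\bar Q\le nP$. By \eqref{hmom},
\begin{equation}\label{RQ}
\int(1+h)^2\dd R_s\le C\ell^2,\qquad\int(1+h)^2\dd\bar Q\le C\ln^2n .
\end{equation}

\smallskip
{\it Step 2: expansion of the conditional law.} By \eqref{one}, Lemma \ref{lem:shift} and \eqref{RQ}, we have $\|D*P^{*m}\|\le C\ell/\sqrt{m+1}$ for all $m\ge0$. Let $N=n-1$ and $1\le j\le N$. Convolving each of $j$ copies of $D$ with $\lfloor N/j\rfloor-1$ copies of $P$, and using $j^j\le e^jj!$, we obtain
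\[
\binom Nj\rho^j\bigl\|D^{*j}*P^{*(N-j)}\bigr\|\le\frac{y^j}{j!}\Bigl(C\ell\sqrt{j/N}\Bigr)^j\le\epsilon^j,\qquad\epsilon=\frac{C'y\ell}{\sqrt n},
\]
with $C'$ absolute. Therefore
\[
P_s^{*(n-1)}=P^{*(n-1)}-yD*P^{*(n-2)}+O(\epsilon^2).
\]
Indeed, for $\epsilon\le1/2$ we sum the binomial expansion, and for $\epsilon>1/2$ the remainder has norm at most $2+\epsilon\le10\epsilon^2$. Convolution with $Q_s$ gives
\begin{equation}\label{expand}
\begin{split}
Q_s*P_s^{*(n-1)}={}&P^{*n}+(Q_s-P)*P^{*(n-1)}-yD*P^{*(n-1)}\\
&-y(Q_s-P)*D*P^{*(n-2)}+O(\epsilon^2).
\end{split}
\end{equation}

We now average the errors over $s=\tau$. By \eqref{yl}, $\E\epsilon^2\le C\ln^2n/n$. Let $q(s)=\|(Q_s-P)*P^{*(\lfloor n/2\rfloor-1)}\|\le2$. Integrating \eqref{one} against $\bar Q$ gives $\E q(\tau)\le C\ln n/\sqrt n$. So the fourth term on the right of \eqref{expand} has mean norm at most
\[
Cn^{-1/2}\,\E[y\ell q]\le Cn^{-1/2}(\E y^2\ell^2)^{1/2}(2\E q)^{1/2}\le Cn^{-1/2}.
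\]
For the second and third terms, integrate \eqref{two} against $Q_s$ and $R_s$. By Lemma \ref{lem:shift} (for $\bar Q$ and $R_s$), \eqref{yl} and \eqref{RQ}, the mean error is $O(n^{-1/2})$. Setting
\[
\Delta(s)=\int u\dd Q_s-y\int u\dd R_s,
\]
we conclude that the law of $(\zeta,\tau,T)$ is
\begin{equation}\label{joint}
\varphi(z)f(s)\Bigl[1+\frac{z\Delta(s)}{b\sqrt n}\Bigr]\mathrm dz\,\mathrm ds\otimes\GAM(n\alpha,1)+O(n^{-1/2}).
\end{equation}
Moreover,
\begin{equation}\label{Delta}
\E|\Delta(\tau)|\le C\ln n,\qquad\text{and}\qquad\E|\Delta(\tau)|\le C\ \text{ if }\alpha\ge3/2 .
\end{equation}
The first bound follows from \eqref{yl} and \eqref{RQ}. For the second, every admissible $R$ has $\int|u|\dd R\le C\E[|u(X)|(1+G)]$. This is bounded by H\"older's inequality, \eqref{G} and $\E e^{h(X)/2}\le2$.

\smallskip
{\it Step 3: changing the shape.} Keep the function $g$ fixed, and let $f_t$ be the density of $\tau$ when the $X_i$ are drawn from $P^{(t)}$:
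\[
f_t(s)=n\,\frac{\int ge^{-sg-tu}\dd P\,\bigl(\int e^{-sg-tu}\dd P\bigr)^{n-1}}{\bigl(\int e^{-tu}\dd P\bigr)^n}.
\]
Since $\int u\dd P_s=-\rho\int u\dd R_s$, at $t=0$ we have
\[
\frac{\partial_tf_t}f=-\Delta,\qquad\frac{\partial_t^2f_t}f=\Delta^2+\Var_{Q_s}u+(n-1)\Var_{P_s}u-nb^2 .
\]
Here $\Var_{P_s}u=b^2-\rho(\int u^2\dd R_s-b^2)-\rho^2(\int u\dd R_s)^2$. Thus, at $t=0$,
\[
|\partial_t^2f_t|\le Cf\Bigl[1+\int u^2\dd Q_s+(y+y^2)\ell^2\Bigr],\qquad\int|\partial_t^2f_t|\dd s\le C\ln^2n .
\]

The last bound extends to $|t|\le1/2$ by scaling. If $X\sim P^{(t)}$, then $X'=(1+t)X\sim\GAM(a,1)$ with $a=\alpha(1+t)$. Marking by a subscript the objects built with shape $a$, we have
\[
g(X)=(1+t)g_a(X'),\qquad h(X)=h_a(X')/(1+t).
\]
So $\int|\partial_t^2f_t|\dd s$ equals $(1+t)^{-2}$ times the same integral at $t=0$ for shape $a$. As our bound holds for every shape, Taylor's formula gives
\begin{equation}\label{taylor}
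\|f_t-f(1-t\Delta)\|_1\le Ct^2\ln^2n,\quad|t|\le1/2 .
\end{equation}
The same scaling shows that $f_t$ is the density of $\tau_a/(1+t)$. Since $\tau_a$ is conditionally exponential, $d(\tau_a/(1+t),\tau_a)\le|t|$. Lemma \ref{lem:marg} then yields
\begin{equation}\label{plug}
d\bigl(f_t,M_{n,\alpha(1+t)}\bigr)\le|t|+C/\sqrt n .
\end{equation}

\smallskip
{\it Step 4: conclusion.} Let $t(\cdot)$ be the inverse of the decreasing function $t\mapsto\sqrt n(\eta(t)-\eta(0))/b$. The equation $w(\hat\alpha_n)=V$ says that $\hat\alpha_n=\alpha(1+t(\zeta))$. Similarly, $\alpha^*=\alpha(1+t(\zeta^*))$, where
\[
\zeta^*=\frac{\sqrt n}b\bigl[\eta(e^{Z_0/(b\sqrt n)}-1)-\eta(0)\bigr].
\]
By the bounds on $\eta$ and Lemma \ref{lem:tools}(b), applied to $-\zeta^*$, we have $d(\zeta^*,Z)\le C/\sqrt n$.

For $|z|\le n^{1/6}$ we have $t(z)=-z/(b\sqrt n)+O(z^2/n)$. So \eqref{Delta}, \eqref{taylor} and \eqref{plug} give
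\[
f(s)\Bigl[1+\frac{z\Delta(s)}{b\sqrt n}\Bigr]\mathrm ds=M_{n,\alpha(1+t(z))}+O\Bigl(\frac{1+z^2}{\sqrt n}\Bigr).
\]
By \eqref{Delta}, the region $|z|>n^{1/6}$ contributes $O(1/n)$ to the main term of \eqref{joint}. Integrate over $z$ and replace $\varphi(z)\mathrm dz$ by the law of $\zeta^*$. This shows that $d\bigl((\zeta,\tau,T),(\zeta^*,\tau^*,T)\bigr)\le C/\sqrt n$. With Lemma \ref{lem:J},
\[
d\bigl((\hat\alpha_n,\hat\tau,T),(\alpha^*,\tau^*,T)\bigr)\le C/\sqrt n .
\]
Also $d(\hat\upsilon_n,\upsilon^*)\le C/\sqrt n$, by Lemma \ref{lem:tools}(a) and \eqref{normal}. Proposition \ref{prop:exact} now gives \eqref{main}.

For $\bt_n^\circ$, drop the term with $\Delta$ from \eqref{joint}, at the cost given by \eqref{Delta}, and use Lemma \ref{lem:marg} in place of \eqref{plug}. The bound for $\hat\delta_n$ alone follows from Lemmas \ref{lem:J} and \ref{lem:marg}. \qed

\subsection{Proof of Theorem \ref{thm:rates}}

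Let $\nu_{p,q}$ be the signed measure on $(0,\infty)$ with $\nu_{p,q}(r,\infty)=H_{p,q}(r)$.

\begin{lemma}\label{lem:const}
The image of $\nu_{p,q}$ under the kernel $r\mapsto\sqrt{2r}\cos U$ has norm $2\mathfrak m(p,q)$.
\end{lemma}

\begin{proof}
The image is symmetric, so its norm is that of the image under $r\mapsto r\cos^2U$. This is the total variation of the function $\Phi(r)=\E H_{p,q}(r/\cos^2U)$, which vanishes at $0$ and at $\infty$. Now $x\mapsto\Phi(e^x)$ is the convolution of the integrable log-concave function $\exp(px-e^{qx})$ with the density of $\ln\cos^2U$. That density is $\pi^{-1}(e^{-x}-1)^{-1/2}$, $x<0$, which is unimodal. By Ibragimov's theorem \cite{Ibr}, the convolution of a log-concave density with a unimodal one is unimodal. So the variation of $\Phi$ is twice its maximum.
\end{proof}

From now on, constants may depend on $\alpha$ when $\alpha<3/2$. They remain absolute when $\alpha\ge3/2$.

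\smallskip
{\it Reduction.} Let $(\alpha^*,\beta^*,\delta',\mu',\upsilon^*)$ be either $\bt_n^*$ or $\bt_n^\circ$, and let $E_n$ be the corresponding bound in Theorem \ref{thm:uniform}. By Lemma \ref{lem:tools}(a),(b), each of the variables
\[
\xi=b\sqrt n(\alpha^*/\alpha-1),\qquad\xi'=\sqrt{n\alpha}\,(n\alpha/T-1)
\]
is within $C/\sqrt n$ of $\mathcal N(0,1)$. Also, $\xi'$ is independent of $(\xi,\delta')$. We have
\[
\sqrt{n\alpha}\Bigl(\mu'+\frac{\delta'}\alpha\Bigr)=Z_1\Bigl(1+\frac{\xi'}{\sqrt{n\alpha}}\Bigr)^{1/2}-\frac{\delta'\xi'}\alpha,\qquad
\sqrt{n\alpha}\Bigl(\beta^*-\frac{\alpha^*}\alpha\Bigr)=\frac{\alpha^*}\alpha\,\xi' .
\]
Here $\E|\xi'|\le C$. Moreover, $\E|\delta'|\le C\alpha/\sqrt n$, because $M_{n,a}$ has mean at most $a^2/n$. Apply \eqref{normal} conditionally. At a cost of $C/\sqrt n$ in the joint law, we may replace the first expression by $Z_1$, and then the second by an independent $Z_3$.

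Thus an invertible affine map takes $\hat\bt_n$ to within $O(E_n)$ of $(\xi,r_n\delta',Z_1,Z_2,Z_3)$. By the covariance matrices in Section \ref{sec:asymp}, the same map takes $\bt+\mathbf D_n^{-1}\mathbf W$ to a vector distributed as $(Z_0,W_\delta,Z_1+\kappa_nW_\delta,Z_2,Z_3)$, with $W_\delta$ independent of the $Z_i$. Here $\kappa_n=0$ for $\alpha>1$, and $\kappa_n=\sqrt{n/\alpha}/r_n$ for $\alpha\le1$. Put
\[
a_n=d\bigl((\xi,r_n\delta'),(Z_0,W_\delta)\bigr),\qquad a_n'=d\bigl((W_\delta,Z_1),(W_\delta,Z_1+\kappa_nW_\delta)\bigr).
\]
The triangle inequality gives
\begin{equation}\label{tri}
|d_n(\alpha)-a_n|\le a_n'+CE_n,\qquad|d_n(\alpha)-a_n'|\le a_n+CE_n .
\end{equation}
For $\alpha>1$ we have $a_n'=0$. For $\alpha\le1$, dominated convergence gives
\begin{equation}\label{aprime}
a_n'=\PP\bigl(|Z_1|\le\kappa_n|W_\delta|/2\bigr)\sim\kappa_n\E|W_\delta|/\sqrt{2\pi}.
\end{equation}

For $a<1$, let $\Omega_a$ be the Weibull law with tail $\exp(-\lambda_as^a)$. If $\alpha<1$, the Box--Muller representation shows that $W_\delta$ is distributed as $\sqrt{2\tau_\infty}\cos U$ with $\tau_\infty\sim\Omega_\alpha$. In particular,
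\begin{equation}\label{EW}
\E|W_\delta|=\frac{2\sqrt2}\pi\,\Gamma\Bigl(1+\frac1{2\alpha}\Bigr)\lambda_\alpha^{-1/(2\alpha)} .
\end{equation}
Since $\Lambda_a(s)=\lambda_as^a-s/(a(1-a))$, Lemma \ref{lem:tools}(c) gives, uniformly for $a$ in compact subsets of $(0,1)$,
\begin{equation}\label{weib}
d(n^{1/a}\tau',\Omega_a)\le Cn^{1-1/a},\qquad\tau'\sim M_{n,a}.
\end{equation}
We use $\bt_n^*$ in the first case below and $\bt_n^\circ$ in the others.

\smallskip
{\it Case $\alpha\le1/2$.} Here $a_n'=O(n^{-1/2})$. Condition on $\xi=z$ with $|z|\le n^{1/6}$; the other values have probability $O(n^{-1/2})$. Then $\alpha^*=a=\alpha(1+t)$ with $t=z/(b\sqrt n)$, and $a\le2/3$ for large $n$. By \eqref{weib}, the variable $\Upsilon=n\lambda_\alpha(\tau^*)^\alpha$ is within $C/\sqrt n$ of the law with tail $\exp(-\vartheta r^{1+t})$, where
\[
\vartheta=n^{-t}\lambda_a\lambda_\alpha^{-1-t}=1-t\ln n+O(|t|+t^2\ln^2n).
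\]
The density of this law has first and second derivatives in $(\vartheta,t)$ that are bounded in $L^1$ near $(1,0)$. So the conditional law of $\Upsilon$ is
\[
e^{-r}\mathrm dr+t\ln n\cdot\nu_{1,1}+O\bigl((1+z^2)/\sqrt n\bigr).
\]
We have $r_n\delta^*=\lambda_\alpha^{-1/(2\alpha)}\sqrt{2\Upsilon^{1/\alpha}}\cos U$. This transformation takes the exponential law to the law of $W_\delta$, and the map $r\mapsto r^{1/\alpha}$ takes $\nu_{1,1}$ to $\nu_{\alpha,\alpha}$. Apply Lemma \ref{lem:const} and integrate over $z$. Since $\E|\xi|\to\sqrt{2/\pi}$,
\[
a_n\sim\sqrt{\frac2\pi}\,\frac{\ln n}{b\sqrt n}\,\mathfrak m(\alpha,\alpha).
\]
The claim follows from \eqref{tri}.

\smallskip
{\it Case $1/2<\alpha<1$.} Here $\kappa_n=\alpha^{-1/2}n^{-(1-\alpha)/(2\alpha)}$. By \eqref{weib}, $a_n\le C(n^{-1/2}+n^{1-1/\alpha})$. So $a_n$ and $E_n$ are both $o(\kappa_n)$. Combine \eqref{tri}, \eqref{aprime} and \eqref{EW}.

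\smallskip
{\it Case $\alpha=1$.} By Lemma \ref{lem:tools}(c), the distance from $M_{n,1}$ to the exponential law with rate $n\ln n$ is at most
\[
\int_0^\infty n\,|\ln(ns)+1+2\gamma|\,e^{-sn\ln n}\dd s+e^{-s_1n\ln n}=O\Bigl(\frac{\ln\ln n}{\ln n}\Bigr).
\]
Hence $a_n=O(\ln\ln n/\ln n)$. By \eqref{aprime}, $a_n'\sim1/(\pi\sqrt{\ln n})$. Apply \eqref{tri}.

\smallskip
{\it Case $1<\alpha<3/2$.} Put $\epsilon=c_\alpha[\alpha(\alpha-1)]^{\alpha-1}n^{1-\alpha}$. The variable $n\tau^\circ/(\alpha(\alpha-1))$ has tail $\exp(-r+\epsilon r^\alpha)$ as long as $\alpha\epsilon r^{\alpha-1}<1$, and an exponentially small atom at the end of this range. On this range $\epsilon r^\alpha\le r/\alpha$. So the difference between its density and $e^{-r}$, divided by $\epsilon$, is bounded by $C(1+r^\alpha)e^{-(1-1/\alpha)r}$. By dominated convergence, its law is
\[
e^{-r}\mathrm dr+\epsilon\,\nu_{\alpha,1}+o(\epsilon).
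\]
Lemma \ref{lem:const} gives $a_n\sim\epsilon\,\mathfrak m(\alpha,1)$. Since $E_n=o(\epsilon)$, the claim follows from \eqref{tri}.

\smallskip
{\it Case $\alpha\ge3/2$.} Now $\sqrt n\,\delta^\circ$ has exactly the law of $W_\delta$. So $a_n\le C/\sqrt n$, and \eqref{tri} gives the upper bound. For the lower bound, the median of $\chi^2_{n-2}$ is below $n-2$. Hence, by Stirling's formula,
\[
d_n(\alpha)\ge\PP(\hat\upsilon_n\le1)-\tfrac12\ge\PP(n-2<\chi^2_{n-2}\le n)\ge c/\sqrt n .
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:moving}}

By Theorem \ref{thm:uniform}, we may replace $\hat\delta_n$ by $\sqrt{2\tau^\circ}\cos U$. Write $\alpha=\alpha_n$ and fix $r>0$.

(i) Put $I(x)=\int_0^xe^{(1-\alpha)t}\dd t$ and $x_n=\ln n/\alpha$, so that $\varrho_n=nI(x_n)$. By \eqref{Lambda},
\[
\Lambda_\alpha(s)=\frac s\alpha\,I\Bigl(\ln\frac1s+\frac{\ln c_\alpha}{1-\alpha}\Bigr).
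\]
The last fraction tends to $-2\gamma$, and is read as $-2\gamma$ at $\alpha=1$. The function $I(x)/I'(x)=\int_0^xe^{-(1-\alpha)t}\dd t$ is increasing. Its value $q_n$ at $x_n$ tends to infinity, and $\ln\varrho_n=x_n+\ln q_n$. Therefore
\[
n\Lambda_\alpha(r/\varrho_n)=\frac r\alpha\cdot\frac{I(x_n+\ln q_n+O(1))}{I(x_n)}=\frac r\alpha\exp\Bigl(O\Bigl(\frac{\ln q_n}{q_n}\Bigr)\Bigr)\to r .
\]
Also $r/\varrho_n<s_\alpha$ for large $n$. So $\varrho_n\tau^\circ$ is asymptotically standard exponential, and the Box--Muller representation gives (i).

(ii) Since $s_\alpha^\alpha\to1$, the point $s=(r/n)^{1/\alpha}$ is below $s_\alpha$ for large $n$. At this point,
\[
n\Lambda_\alpha(s)=\lambda_\alpha r-\frac{r(r/n)^{1/\alpha-1}}{\alpha(1-\alpha)}\to r .
\]
So $n(\tau^\circ)^\alpha$ is asymptotically standard exponential. Finally, $(2\cos^2U)^\alpha\to1$ almost surely. \qed

\subsection{Proof of Corollary \ref{cor:plug}}

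Use the reduction in the proof of Theorem \ref{thm:rates} with $\bt_n^*$, and put $\tilde\delta=n^{1/(2\alpha^*)}\delta^*$. For $a$ near $\alpha$ we have $d(\Omega_a,\Omega_\alpha)\le C|a-\alpha|$. Conditioning on $\xi$ and using \eqref{weib}, we get
\[
d\bigl((\xi,\tilde\delta),(Z_0,W_\delta)\bigr)\le C/\sqrt n .
\]
In the reduction, $\sqrt{n\alpha}\,\mu^*$ is replaced by $Z_1-\sqrt{n/\alpha}\,\delta^*$. It remains to remove the shift. On $|\xi|\le n^{1/6}$ we have $n^{1/(2\alpha^*)}\ge n/2$ for large $n$. By \eqref{normal}, the cost is therefore at most
\[
\E\min\bigl(1,C|\tilde\delta|/\sqrt n\bigr)+C/\sqrt n\le C(1+\E|W_\delta|)/\sqrt n .
\]
This proves the corollary. \qed

\end{document}
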